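# A uniform last-iterate rate for the distributed Bregman forward-backward algorithm, with an exponent that must be doubly exponentially small

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed Bregman forward-backward algorithm with a cocoercive forward operator and a separable, strongly convex Legendre function on $\mathbb R^n$. If the backward operator is a subdifferential and some solution lies in the domain of the Legendre function, possibly on its boundary, we show that the iterates converge and that an optimality error of the last iterate is $O(k^{-\alpha_n})$. The exponent $\alpha_n=\exp(-2^{O(n\log n)})$ depends only on $n$. The constant depends only on $n$, the step-size margin, and the initial Bregman distance to a solution. In particular, the exponentiated pseudogradient method has a uniform polynomial rate for the Nash gap in cocoercive games on simplices. We also show that, for this method and over all initial points at bounded Bregman distance from an equilibrium, no uniform exponent is larger than $\exp(-2^{\Omega(n)})$. For a general maximally monotone backward operator and an interior solution, we obtain the exponent $\alpha_n$ with a problem-dependent constant.

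*Keywords:* Nash equilibrium seeking, Bregman splitting, last-iterate convergence

## 1. Introduction

Mirror maps let the agents of a game replace Euclidean projections by updates adapted to their feasible sets. Building on the Bregman forward-backward (B-FB) splitting of Bùi and Combettes [6], Ananduta and Grammatico [1] designed a distributed Nash equilibrium (NE) seeking algorithm of this kind for cocoercive games. Their main theorem gives convergence when a solution lies in the interior of the domain of the Legendre function. On simplices, this requires an NE at which every action has positive weight. The theorem gives no rate.

Convergence to boundary points has been established for related methods, e.g., in [2,17] and recently in [14]. Less is known about the speed of the last iterate. In Euclidean geometry, the squared residual of the forward-backward method is $o(1/k)$ in every dimension [8]; see [13] for unconstrained cocoercive games and [9] for noisy feedback. The deterministic arguments rely on a residual that decreases monotonically, which is not available for mirror maps. The Bregman rates in [3] are local and need second-order growth. In zero-sum games, optimistic multiplicative weights has no last-iterate rate that is uniform over the games [7], although its *best* iterate has a uniform polynomial rate in each fixed dimension [18]. We know of no published uniform last-iterate rate for the B-FB under cocoercivity alone.

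In this paper, we ask whether such a rate exists and how it depends on the dimension. Theorem 1 gives a polynomial rate under the hypotheses of [1, Thm. 1]. When the backward operator is a subdifferential, as in NE problems, it also allows boundary solutions and has an explicit uniform constant. Theorem 2 shows that the exponent of such a uniform bound must be doubly exponentially small in the dimension, already for agents with two actions.

For the upper bound, we compare the sequence with its own earlier iterates, an idea used for stochastic gradient descent in [16], and we select them at widely separated scales. A pigeonhole argument over scales also appears in [18]. The new ingredient is a Ramsey-type lemma for separable Bregman distances, in the spirit of [10]. The lower bound uses very small weights to delay events, as in [7], makes the orbit visit all vertices of a cube, as in [12], and recovers the operator by interpolation, as in [15].

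### 1.1. Notation and definitions

An operator $B:\mathbb R^n\to\mathbb R^n$ is $\beta$-cocoercive if $\langle Bx-Bz,x-z\rangle\ge\beta\|Bx-Bz\|^2$ for all $x,z$. We write $\operatorname{zer}$ for the set of zeros of an operator, $\mathrm N_{\mathcal X}$ for the normal cone, and $\operatorname{rint}$ for the relative interior. Standard facts on monotone operators are taken from [5].

**Definition 1** [4]. A closed, convex, and proper function $\varphi$ is *Legendre* if it is differentiable and strictly convex on $\operatorname{int}\operatorname{dom}\varphi\neq\varnothing$, and $\|\nabla\varphi\|\to\infty$ at the boundary of this set. Its Bregman distance is
$$\operatorname{dist}_\varphi(z,x)=\varphi(z)-\varphi(x)-\langle\nabla\varphi(x),z-x\rangle .$$
It is *$\xi$-strongly convex on a set* if $\operatorname{dist}_\varphi(z,x)\ge\frac\xi2\|z-x\|^2$ for all $z,x$ in that set.

## 2. Cocoercive Nash equilibrium problems

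Each agent $i\in\mathcal I=\{1,\dots,N\}$ minimizes a cost $J_i(x)$ over its own decision $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$. Let $n=\sum_in_i$ and $\mathcal X=\prod_i\mathcal X_i$.

**Assumption 1.** Each $J_i$ is convex and continuously differentiable in $x_i$.

**Assumption 2.** The pseudogradient $F=(\nabla_{x_i}J_i)_{i\in\mathcal I}$ is $\beta$-cocoercive, with $\beta>0$.

**Assumption 3.** Each $\mathcal X_i$ is the unit simplex of $\mathbb R^{n_i}$.

Under these assumptions, the NE set is $\operatorname{zer}(\mathrm N_{\mathcal X}+F)$ and is nonempty [1, Sec. 2.1]. We measure the quality of $x\in\mathcal X$ by the Nash gap
$$\operatorname{gap}(x)=\max_{z\in\mathcal X}\langle F(x),x-z\rangle .$$
It vanishes exactly at the equilibria. By convexity, it bounds the sum of the gains that the agents can obtain by unilateral deviations.

## 3. Last-iterate convergence of the distributed Bregman forward-backward algorithm

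### 3.1. The general splitting

Let $A=A_1\times\dots\times A_N$ be maximally monotone and let $B$ be $\beta$-cocoercive. Let $\varphi(x)=\sum_i\varphi_i(x_i)$, where each $\varphi_i$ is a sum of Legendre functions of the scalar components of $x_i$. With $\Gamma=\operatorname{diag}(\gamma_iI_{n_i})$, the algorithm of [1] is
$$x^{k+1}=(\nabla\varphi+\Gamma A)^{-1}(\nabla\varphi-\Gamma B)(x^k).\tag{1}$$

**Assumption 4.** Each $\varphi_i$ is $\xi_i$-strongly convex on $\operatorname{dom}A_i\cap\operatorname{int}\operatorname{dom}\varphi_i$, and $\gamma_i\in(0,2\beta\xi_i)$. Moreover, $x^0\in\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}\varphi$.

Given a solution $x^\star\in\operatorname{zer}(A+B)$, define
$$\hat\varphi=\sum_i\gamma_i^{-1}\varphi_i,\qquad D=\operatorname{dist}_{\hat\varphi},\qquad D_0=D(x^\star,x^0),\qquad \theta=1-\max_i\sqrt{\frac{\gamma_i}{2\beta\xi_i}} .$$
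Our error measure is
$$e_k=V(x^{k+1})+\beta\|Bx^k-Bx^\star\|^2+D(x^{k+1},x^k),\tag{2}$$
where $V\ge0$ is specified below. Finally, set
$$m_n=3(50n^3)^n,\qquad\alpha_n=5^{-m_n-1}.$$

**Theorem 1.** *Let Assumption 4 hold.*

*(i) Suppose that $A=\partial g$ for a closed, convex, and proper $g$, and that $x^\star\in\operatorname{zer}(A+B)\cap\operatorname{dom}\varphi$. Let $V(x)=g(x)-g(x^\star)+\langle Bx^\star,x-x^\star\rangle$. Then (1) is well defined, $(x^k)$ converges to a point of $\operatorname{zer}(A+B)\cap\operatorname{dom}\varphi$, and*
$$e_k\le\frac{5000\,n^2D_0}{\theta^2}\,k^{-\alpha_n}\qquad\text{for all }k\ge1.\tag{3}$$

*(ii) Suppose instead that $x^\star\in\operatorname{zer}(A+B)\cap\operatorname{int}\operatorname{dom}\varphi$, with no further condition on $A$, and let $V=0$. Then (1) is well defined, $(x^k)$ converges to a point of $\operatorname{zer}(A+B)\cap\operatorname{int}\operatorname{dom}\varphi$, and $e_k=O(k^{-\alpha_n})$, with a constant that depends on the problem and on $x^0$.*

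**Proof.** See Appendix A. □

**Remark 1.** The convergence statement in (ii) is [1, Thm. 1]. There, $x^0$ need not belong to $\operatorname{dom}A$, but $x^1$ does, so our result applies after one step. The convergence statement in (i) follows the usual Bregman monotonicity argument. The main contribution is the rate, which needs no growth condition, no strict complementarity, and no bound on $\nabla\varphi$ or on its modulus of continuity in case (i).

### 3.2. The exponentiated pseudogradient method

For $A=\mathrm N_{\mathcal X}$, $B=F$, and $\varphi_i(x_i)=\sum_jx_{i,j}\ln x_{i,j}$, iteration (1) becomes [1, Prop. 1]
$$x^{k+1}_{i,j}=\frac{x^k_{i,j}\exp(-\gamma_iF_{i,j}(x^k))}{\sum_lx^k_{i,l}\exp(-\gamma_iF_{i,l}(x^k))}.\tag{4}$$

**Corollary 1.** *Let Assumptions 1–3 hold, $x^0\in\operatorname{rint}\mathcal X$, and $\gamma_i\in(0,4\beta)$ for all $i$. Then (4) converges to an NE. Let $x^\star$ be any NE and $C=5000n^2D_0/\theta^2$, where $\theta$ is computed with $\xi_i=2$. For all $k\ge2$,*
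$$\operatorname{gap}(x^k)\le2Ck^{-\alpha_n}+\sqrt{2NC/\beta}\;k^{-\alpha_n/2}.$$
*If each $x_i^0$ is the uniform distribution, then $D_0\le\sum_i\gamma_i^{-1}\ln n_i$.*

**Proof.** A vector $v$ with zero sum satisfies $\|v\|_1^2\ge2\|v\|^2$. Hence Pinsker's inequality gives $\xi_i=2$. Since $\mathcal X\subset\operatorname{dom}\varphi$, Theorem 1(i) applies with $g$ the indicator function of $\mathcal X$. For $x,z\in\mathcal X$, we have $\langle F(x^\star),x^\star-z\rangle\le0$ and $\|x-z\|\le\sqrt{2N}$, so
$$\langle F(x),x-z\rangle\le V(x)+\sqrt{2N}\,\|F(x)-F(x^\star)\|.$$
Thus $\operatorname{gap}(x^k)\le e_{k-1}+\sqrt{2Ne_k/\beta}$, and (3) gives the bound. The last claim is the usual bound on the relative entropy to the uniform distribution. □

Compared with [1, Cor. 1], no interior NE is needed, the step-size range is doubled, and there is a rate.

## 4. Worst-case games

The exponent $\alpha_n$ is extremely small. The next result shows that this reflects the algorithm, even when an interior NE exists.

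**Theorem 2.** *Let $q\ge128$ be an integer, $\beta>1/4$, and $a_q=\exp(-2^{q-8})$. For arbitrarily large $K$, there exist a game satisfying Assumptions 1–3 with constant $\beta$, with $N=2q+1$ and all $n_i=2$, an NE $x^\star\in\operatorname{rint}\mathcal X$, and a point $x^0\in\operatorname{rint}\mathcal X$, such that (4) with all $\gamma_i=1$ satisfies $D_0\le N$ and*
$$\operatorname{gap}(x^K)\ge K^{-a_q},\qquad\|F(x^K)-F(x^\star)\|\ge K^{-a_q}.$$

**Proof.** See Appendix B. □

Let $\alpha^\star(n)$ be the supremum of the exponents that can replace $\alpha_n$ in (3), when the factor multiplying $D_0$ may be any function of $n$ and $\theta$. Padding the games of Theorem 2 with single-action agents gives, for $n\ge514$,
$$\exp\big(-2^{O(n\log n)}\big)\le\alpha^\star(n)\le2\exp\big(-2^{\lfloor(n-2)/4\rfloor-8}\big).$$
In Euclidean geometry, the corresponding exponent is $1$ in every dimension [8].

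**Remark 2.** The game and the initial point in Theorem 2 depend on $K$, and the initial point is not uniform. Since $D_0\le N$, the slow convergence is not caused by a large initial Bregman distance. The theorem does not concern the asymptotic rate on one fixed game, so it does not show that Theorem 1(ii) is sharp.

## 5. Conclusion

With a separable, strongly convex Legendre function and a subdifferential as backward operator, the B-FB has a uniform polynomial last-iterate rate on cocoercive problems with a solution in $\operatorname{dom}\varphi$. The best uniform exponent is doubly exponentially small in the dimension. The gap between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ remains open, as does the best exponent of (4) from the uniform initial point.

## Appendix A. Proof of Theorem 1

*Well-defined iterates:* Iteration (1) is equivalent to
$$a^{k+1}:=y^k-y^{k+1}-Bx^k\in Ax^{k+1},\qquad\text{where }y^k=\nabla\hat\varphi(x^k).$$
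The operator $\nabla\hat\varphi=\partial\hat\varphi$ has the open domain $\operatorname{int}\operatorname{dom}\varphi$, which meets $\operatorname{dom}A$. Hence $\nabla\hat\varphi+A$ is maximally monotone. It is also strongly monotone, so its inverse is single-valued and defined everywhere, with values in $\mathcal C=\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}\varphi$.

By Assumption 4,
$$D(z,x)\ge\frac{\|z-x\|^2}{4\beta(1-\theta)^2}\qquad(z,x\in\mathcal C).\tag{A.1}$$
This extends to $z\in\operatorname{dom}A\cap\operatorname{dom}\varphi$. Indeed, $\operatorname{dom}A$ contains the relative interior of its closure, which is convex. This relative interior meets $\operatorname{int}\operatorname{dom}\varphi$ at some $z'$. The segment $(z,z']$ lies in $\mathcal C$, and $\varphi$ is continuous on $[z,z']$.

*Descent inequality:* For $z\in\operatorname{dom}\varphi$, the three-point identity reads
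$$D(z,x^k)-D(z,x^{k+1})=D(x^{k+1},x^k)+\langle a^{k+1}+Bx^k,x^{k+1}-z\rangle .$$
By (A.1) and Young's inequality,
$$\|Bx^k-Bz\|\,\|x^{k+1}-x^k\|\le(1-\theta)\big(\beta\|Bx^k-Bz\|^2+D(x^{k+1},x^k)\big).$$
Cocoercivity therefore gives
$$D(z,x^k)-D(z,x^{k+1})\ge\langle a^{k+1}+Bz,x^{k+1}-z\rangle+\theta\big(\beta\|Bx^k-Bz\|^2+D(x^{k+1},x^k)\big).\tag{A.2}$$
For $z=x^\star$, the inner product is at least $V(x^{k+1})$, by the subgradient inequality in case (i) and by monotonicity in case (ii). Thus $D(x^\star,x^k)$ is nonincreasing, and
$$\sum_ke_k\le D_0/\theta,\qquad\|x^k-x^\star\|^2\le4\beta D_0.\tag{A.3}$$

*Convergence:* Write $D=\sum_{c=1}^nd_c$, where $d_c$ is the Bregman distance of a scalar Legendre function $\psi_c$. If $t'$ lies between $t$ and $t''$, then
$$d_c(t,t'')-d_c(t,t')-d_c(t',t'')=(\psi_c'(t'')-\psi_c'(t'))(t'-t)\ge0.\tag{A.4}$$
Hence $d_c(t,t'')\to\infty$ when $t''$ tends to a finite endpoint of $\operatorname{dom}\psi_c$ other than $t$.

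Also, $d_c(t,t'')\to0$ when $t''\to t\in\operatorname{dom}\psi_c$. This is clear for interior $t$. For a left endpoint $t$ and a fixed interior $t_0>t''$, use
$$0\le d_c(t,t'')\le\psi_c(t)-\psi_c(t'')+\psi_c'(t_0)(t''-t)$$
and the continuity of $\psi_c$ on its domain. Right endpoints are symmetric.

Let $\bar x$ be a cluster point of $(x^k)$. Since $D(x^\star,x^k)\le D_0$, each coordinate of $\bar x$ is either interior or equal to that of $x^\star$. So $\bar x\in\operatorname{dom}\varphi$, and $D(\bar x,x^k)\to0$ along a subsequence.

In case (i), $e_k\to0$ gives $B\bar x=Bx^\star$ and $V(\bar x)=0$, so $-B\bar x\in\partial g(\bar x)$. In case (ii), all cluster points are interior, so $(y^k)$ is bounded. Along the subsequence, $x^{k+1}\to\bar x$ and $a^{k+1}\to-B\bar x$, so $-B\bar x\in A\bar x$.

In both cases $\bar x$ is a solution. Hence $D(\bar x,x^k)$ is nonincreasing and tends to zero, and $x^k\to\bar x$ by (A.1).

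*Iterates that act as solutions:*

**Lemma 1.** *There is $M\ge D_0$ such that every set of $T\ge2$ consecutive indices contains an $s$ with*
$$D(x^s,x^{k+1})+\tfrac\theta2e_k\le D(x^s,x^k)+MT^{-1/4}\qquad\text{for all }k\ge0.$$
*In case (i), one can take $M=10D_0/\theta$.*

**Proof.** We use (A.2) with $z=x^s$, together with
$$\|Bx^k-Bx^s\|^2\ge\tfrac12\|Bx^k-Bx^\star\|^2-\|Bx^s-Bx^\star\|^2 .$$

(i) The set contains at least $T/3$ disjoint pairs $\{s-1,s\}$. By (A.3), one of them has $e_{s-1}+e_s\le3D_0/(\theta T)$. The subgradient inequality and (A.3) give
$$\langle a^{k+1}+Bx^s,x^{k+1}-x^s\rangle\ge V(x^{k+1})-V(x^s)-4\sqrt{\beta D_0}\,\|Bx^s-Bx^\star\|.$$
The total error is at most $e_{s-1}+e_s+4\sqrt{D_0e_s}\le10D_0/(\theta\sqrt T)$.

(ii) The sequences $(x^k)$, $(y^k)$, and $(a^k)$ are bounded. Let $h=\lfloor T^{1/4}\rfloor$. Some block $I=\{s,\dots,s+h-1\}$ in the set has $\sum_{l\in I}e_l=O(h/T)$. By (A.1) and the Cauchy–Schwarz inequality,
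$$\sum_{l\in I}\|x^{l+1}-x^l\|=O(h/\sqrt T)=O(T^{-1/4}).$$
For $l\in I$, the monotonicity of $A$ gives, uniformly in $k$,
$$\begin{aligned}\langle a^{k+1}+Bx^s,x^{k+1}-x^s\rangle&\ge\langle a^{l+1}+Bx^l,x^{k+1}-x^{l+1}\rangle-O(T^{-1/4})\\&\ge\langle y^l-y^{l+1},x^{k+1}-x^s\rangle-O(T^{-1/4}).\end{aligned}$$
Averaged over $l\in I$, the last inner product telescopes to $O(1/h)$. Finally, $\beta\|Bx^s-Bx^\star\|^2\le e_s=O(T^{-3/4})$. □

*A combinatorial lemma:* The next lemma is where separability yields a bound that depends only on $n$.

**Lemma 2.** *Let $\varepsilon\ge0$ and $m=m_n$. Suppose that $z_1,\dots,z_m\in\operatorname{int}\operatorname{dom}\varphi$ satisfy*
$$D(z_i,z_l)\le D(z_i,z_j)+\varepsilon\qquad\text{for all }i<j<l.\tag{A.5}$$
*Then $D(z_j,z_l)\le(96n^2+5)\varepsilon$ for some $j<l$.*

**Proof.** Let $r=12n^2$ and $a=4r+2$, so that $2a+1=96n^2+5$. Suppose that $D(z_j,z_l)>(2a+1)\varepsilon$ for all $j<l$.

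We show by induction on $p=0,\dots,n$ that there is a subsequence of length $3(50n^3)^{n-p}$ along which $p$ of the coordinates are monotone. For $p=n$, (A.4) and (A.5) then give three points with
$$D(z_j,z_l)\le D(z_i,z_l)-D(z_i,z_j)\le\varepsilon,$$
a contradiction.

Assume that the statement holds for some $p<n$, and write the length of the subsequence as $50n^3m'$. Split $D=D'+D''$, where $D''$ collects the $p$ monotone coordinates and $D'$ collects the remaining ones. By (A.4) and (A.5), along the subsequence,
$$D'(z_i,z_l)+D''(z_j,z_l)\le D'(z_i,z_j)+\varepsilon\qquad(i<j<l).\tag{A.6}$$
In particular, $D'(z_i,z_j)$ and $D'(z_j,z_l)$ cannot both be at most $a\varepsilon$, since this would give $D(z_j,z_l)\le(2a+1)\varepsilon$.

Divide the indices $j$ into two classes, according to whether some $i<j$ has $D'(z_i,z_j)\le a\varepsilon$. Within either class, all pairs $i<j$ satisfy $D'(z_i,z_j)>a\varepsilon$. Keep the larger class, which has at least $25n^3m'$ points. Cut it into $2nm'$ consecutive blocks of $r$ points, followed by at least one more point.

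*Claim: each block contains a point that, in one of the remaining coordinates, is either larger than all the points after the block or smaller than all of them.*

Given the claim, $m'$ blocks share the same coordinate and the same direction. Their selected points are monotone in that coordinate, which completes the induction.

Suppose that the claim fails for some block. Relabel its points as $z_1,\dots,z_r$ and the points after it as $z_{r+1},z_{r+2},\dots$. For $i\le r$, let
$$R_i=\max_{l>r}D'(z_i,z_l)>a\varepsilon .$$
Each remaining coordinate of each point of the block lies between the corresponding coordinates of two points after the block. By (A.4), $d_c(t,\cdot)$ attains its maximum over an interval at an endpoint. Hence
$$0\le D'(z_i,z_j)\le nR_i\qquad(i\le r,\ j\le r+1).$$
Define $v_1,\dots,v_r\in\mathbb R^r$ by
$$v_j(i)=\frac{D'(z_i,z_{j+1})-D'(z_i,z_j)}{R_i}.$$
Then $\|v_j\|_\infty\le n$. The numerator is an affine function of $z_i$, so all the $v_j$ lie in one subspace of dimension at most $n+1$.

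For $j>i$, (A.6) gives $R_iv_j(i)\le\varepsilon$, and thus $R_i|v_j(i)|\le2\varepsilon-R_iv_j(i)$. Telescoping and using (A.6) once more,
$$R_i\Big(v_i(i)-\sum_{j>i}|v_j(i)|\Big)\ge D'(z_i,z_{r+1})-2r\varepsilon\ge R_i-(2r+1)\varepsilon\ge\frac{R_i}2 .$$
Consider the $2^r$ sums $\sum_{j\in S}v_j$ with $S\subset\{1,\dots,r\}$. If $i$ is the first index at which two sets differ, the $i$-th entries of their sums differ by at least $1/2$. The sums are therefore $1/2$-separated in the maximum norm. They lie in a ball of radius $rn$ of the subspace, so comparing volumes gives
$$2^r\le(4rn+1)^{n+1}=(48n^3+1)^{n+1}<2^{6n(n+1)}\le2^r .$$
This contradiction proves the claim. □

*Rate:* Fix $K\ge1$, and let $m=m_n$ and $b=\lfloor K^{5^{-m}}\rfloor$. If $b=1$, then $K^{\alpha_n}<2$, and (A.3) gives $e_K\le2MK^{-\alpha_n}/\theta$.

Otherwise, let $T_j=b^{5^{m-j}}$ for $j=0,\dots,m$. For $j\ge1$, the window $K-T_{j-1}<k\le K-T_j$ has at least $T_j^5/2$ indices. Lemma 1 gives an index $s_j$ in it with error at most $2MT_j^{-5/4}$ per step. Set $z_j=x^{s_j}$ and $\varepsilon=2Mb^{-1/4}$.

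For $j<m$, there are at most $T_j$ indices from $s_{j+1}$ to $K$. Summing the inequality of Lemma 1 gives
$$D(z_j,x^{k''})+\frac\theta2\sum_{k=k'}^{k''-1}e_k\le D(z_j,x^{k'})+\varepsilon\qquad(s_{j+1}\le k'\le k''\le K+1).\tag{A.7}$$
In particular, (A.5) holds. By Lemma 2, $D(z_j,z_l)\le(96n^2+5)\varepsilon$ for some $j<l$. Taking $k'=s_l$ and $k''=K+1$ in (A.7), we get
$$\tfrac\theta2e_K\le(96n^2+6)\varepsilon .$$
Since $b\ge K^{5^{-m}}/2$, we have $\varepsilon\le2.4\,MK^{-\alpha_n}$. Thus $e_K\le500\,n^2MK^{-\alpha_n}/\theta$, which proves both rates. □

## Appendix B. Proof of Theorem 2

We prescribe an orbit, check that its increments are cocoercive, and interpolate. The orbit is indexed by a countdown variable $u$. Pairs of agents store the bits of a counter that visits all vertices of a cube. One more agent acts as a clock, whose speed increases each time a bit flips.

The construction has a parameter $L\to\infty$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $L$ and of the times involved. We write $a\ll b$ if $a/b\to0$ uniformly as $L\to\infty$. Constants may depend on $q$.

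*The counter:* By [11], the $q$-bit words have an ordering in which neighbors differ in one bit and no bit changes twice within any $q-3\log_2q$ consecutive words. Since $q\ge128$, we obtain distinct $\sigma_0,\dots,\sigma_\ell\in\{\pm1\}^q$, with $\ell=2^q-1$, such that:

- $\sigma_{j-1}$ and $\sigma_j$ differ only in the bit $c_j$;
- $c_i=c_j$ with $i\ne j$ implies $|i-j|\ge100$.

We call $j$ a *flip* of $c$ if $c_j=c$. For real $t$, let $\sigma(t)=\sigma_{\lfloor t\rfloor}$, with the index clipped to $\{0,\dots,\ell\}$.

Fix a smooth odd function $P$ with $0\le P'\le1$, $P(t)=t$ on $[-2,2]$, and $P(t)=3$ for $t\ge4$. For a bit $c$ and a sign $\tau$, define the smooth function
$$h_c^\tau(t)=\begin{cases}P(t-j)&\text{if }|t-j|\le40\text{ for a flip }j\text{ of }c,\text{ and }\tau=\sigma_j^c,\\-P((t-j)/10)&\text{if }|t-j|\le40\text{ for a flip }j\text{ of }c,\text{ and }\tau=-\sigma_j^c,\\3\tau\sigma^c(t)&\text{otherwise.}\end{cases}$$
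Let $\eta=1/200$, $u_j=\exp(Le^{\eta j})$, and $t(u)=\eta^{-1}\ln(L^{-1}\ln u)$, so that $t(u_j)=j$. Define
$$E_c^\pm(u)=u^{1/5+\eta h_c^\pm(t(u))},\qquad Y_c=E_c^+-E_c^-,\qquad d_c(u)=Y_c(u)-Y_c(u-1),$$
$$s_c=\frac{\sinh Y_c}{\sqrt2+\cosh Y_c}.$$
The variable $s_c$ is an odd, increasing, Lipschitz function of $Y_c$, and $1-|s_c|\le5e^{-|Y_c|}$. Moreover, $\sigma^c(t(u))\,s_c(u)\ge0$.

For each branch $E=E_c^\pm$, differentiation gives
$$\frac{uE'}E=\nu:=\frac15+\eta h+h'\in[0.085,1.215],\qquad\frac{u^2E''}E=\nu(\nu-1)+O(1/L).\tag{B.1}$$
Since $E\le u^{0.215}$, we have
$$|Y_c'|+|d_c|\lesssim u^{-0.785},\qquad|Y_c''|+|d_c'|\lesssim u^{-1.785}.\tag{B.2}$$

Call $(2u_{j-1},2u_j]$ *epoch $j$*, for $j=1,\dots,\ell$. Set $v_j=u_j^{-4/5}$ and $\varepsilon_j=5\exp(-u_{j-1}^{1/5}/2)$.

**Lemma 3.** *For large $L$, the following hold, with $\tau=\sigma_j^c$.*

*(a) If $c\ne c_j$, then $|s_c-\tau|\le\varepsilon_j$ and $\tau d_c\gg v_j$ throughout epoch $j$.*

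*(b) If $c=c_j$, then $|d_c|\lesssim v_j$ on $[u_j/50,2u_j]$. On the rest of epoch $j$, $\tau d_c<0$.*

*(c) If $c=c_j$, then $|s_c+\tau|\le\varepsilon_j$ on $[u_{j-1},u_j/2]$ and $|s_c-\tau|\le\varepsilon_j$ on $[2u_j,u_{j+1}]$. Moreover, $\tau s_c$ increases on $[u_j/2,u_{j+1}]$.*

*(d) If $c=c_j$, then $\tau d_c$ increases on $[u_{j-1},u_{j+1}]$, and $\tau d_c'\gtrsim v_j/u_j$ on $[u_j/4,4u_j]$.*

**Proof.** Suppose that $j$ is a flip of $c$ and $|t(u)-j|\le2$. The branch $E_c^\tau$ has $\nu\in[1.19,1.21]$, and the branch $E_c^{-\tau}$ has $\nu\in[0.099,0.101]$. Both equal $u_j^{1/5}$ at $u_j$. Their ratio $E_c^\tau/E_c^{-\tau}$ thus lies between $u/u_j$ and $(u/u_j)^{1.2}$.

By (B.1), $\tau Y_c''\gtrsim(E_c^++E_c^-)/u^2$, which gives (d). We also obtain $|d_c|\lesssim v_j$ on $[u_j/50,2u_j]$, and $\tau Y_c'>0$ on $[u_j/2,u_{j+1}]$.

Now let $c$ be any bit, and let $E^*$ be its larger branch. We always have $E^*\ge u^{1/5}$. If $t(u)$ is at distance at least $1/2$ from all flips of $c$, then $E^*\ge u^{1/5+\eta/20}$. If that distance is at least $2$, the ratio of $E^*$ to the other branch is at least $u^{2\eta}$. Together with (B.1) and the preceding estimates, this shows that:

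- $|Y_c|\ge E^*/2$, unless $u\in(u_i/2,2u_i)$ for a flip $i$ of $c$;
- $\operatorname{sign}(Y_c)\,d_c\gtrsim E^*/u$, unless $u\in(u_i/50,2u_i)$ for a flip $i$ of $c$.

These give (b), (c), and the first part of (a). It remains to check that $E^*/u\gg v_j$ in (a). If $t(u)\le j-1/2$, then $E^*/u\ge u^{-4/5}\gg v_j$. Otherwise, $E^*/u\ge(2u_j)^{-4/5+\eta/20}\gg v_j$. □

*The agents:* Let $\mathcal U$ be the set of integers in $(2u_0,2u_\ell]$. We describe each agent by the weight of its first action. To the bit $c$ we assign two agents, with weights
$$w_c^\pm=\pi(\pm Y_c),\qquad\pi(y)=\frac1{2+\sqrt2e^{-y}}.$$
Direct computation gives
$$(1-w_c^+)(1-w_c^-)=\tfrac12,\qquad w_c^\pm=\tfrac12\mu_c(1\pm s_c),\qquad\mu_c:=w_c^++w_c^-\in[\tfrac12,1].$$
With $\operatorname{logit}w=\ln\frac w{1-w}$, the function $f=\operatorname{logit}\circ\,\pi$ satisfies $f'(y)=2\pi(-y)$. Define
$$G_c^\pm(u)=f(\pm Y_c(u))-f(\pm Y_c(u-1))=\pm2d_c(u)w_c^\mp(u)+R_c^\pm(u).$$
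By Taylor's formula, $R_c^\pm$ equals $d_c^2$ times a bounded function of $(Y_c,d_c)$ with bounded derivatives. Hence (B.2) gives
$$\begin{gathered}|G_c^\pm|+|(w_c^\pm)'|\lesssim u^{-0.785},\qquad|R_c^\pm|+|(G_c^\pm)'|\lesssim u^{-1.57},\\|(R_c^\pm)'|\lesssim u^{-2.355}.\end{gathered}\tag{B.3}$$

For the clock, let $\chi_j$ be $1-2\sigma_j^{c_j}s_{c_j}$ clipped to $[0,1]$, and set
$$\kappa(u)=\frac{\chi_j(u)}{u_j}+\sum_{i=j+1}^{\ell+1}\frac1{u_i}\qquad\text{in epoch }j.$$
On $(2u_j,u_{j+1}]$ we have $\chi_j=0$ and, if $j<\ell$, $\chi_{j+1}=1$. The same formula therefore holds on all of $\mathcal U\cap(2u_{j-1},u_{j+1}]$. On that set, $1/u_{j+1}\le\kappa\le2/u_j$.

The weight $p$ of the clock is defined by $p(\max\mathcal U)=1/2$ and
$$\operatorname{logit}p(u-1)=\operatorname{logit}p(u)-G_0(u),\qquad G_0(u)=\kappa(u)p(u).$$
Since $\sum_{u\in\mathcal U}\kappa(u)\le4\ell$, we have $1\lesssim p\le1/2$. Consequently, $\kappa(u)\lesssim p(u)-p(u-1)\lesssim\kappa(u)$.

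Collect the $N=2q+1$ weights in $w(u)$, and the corresponding values $G_0,G_c^\pm$ in $G(u)$. Componentwise,
$$\operatorname{logit}w(u-1)=\operatorname{logit}w(u)-G(u).\tag{B.4}$$

*Cocoercivity along the orbit:* Let $u<\tilde u$ belong to $\mathcal U$, with $u$ in epoch $j$. Let $\Delta$ denote the value at $\tilde u$ minus the value at $u$. Expanding the inner product gives
$$H:=\langle\Delta G,\Delta w\rangle=\sum_c\mu_c(u)\mu_c(\tilde u)\,\Delta d_c\,\Delta s_c+\sum_{c,\pm}\Delta R_c^\pm\,\Delta w_c^\pm+\Delta G_0\,\Delta p.\tag{B.5}$$
We show that $H>0$ and $\|\Delta G\|^2\ll H$. We use the relations $u_{j+1}=u_j^{e^\eta}$ and $3e^{2\eta}<3.04$.

*Case 1: $\tilde u>u_{j+1}$.* Write
$$\Delta d_c\,\Delta s_c=d_c(u)\big(s_c(u)-s_c(\tilde u)\big)+d_c(\tilde u)\big(s_c(\tilde u)-s_c(u)\big).$$
By Lemma 3(a)–(c), applied in the epochs of $u$ and $\tilde u$, each of the two terms is at least $-Cv_j$.

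The word $\sigma(t(\tilde u))$ has index at least $j+1$, so it is neither $\sigma_{j-1}$ nor $\sigma_j$. Hence some bit $c\ne c_j$ satisfies $\sigma_j^cs_c(\tilde u)\le0$. For this bit, the first term is at least $|d_c(u)|/2\gg v_j$, by Lemma 3(a).

The last two terms of (B.5), as well as $\|\Delta G\|^2$, are $O(u_{j-1}^{-1.57}+u_j^{-1})$, which is $\ll v_j$. Thus $\|\Delta G\|^2\ll v_j\ll H$.

*Case 2: $\tilde u\le u_{j+1}$.* Let $\delta=\tilde u-u\ge1$ and $\lambda=\min\{1,\delta/u_j\}$.

First, let $c\ne c_j$ and $\tau=\sigma_j^c$. We claim that $\Delta d_c\Delta s_c\ge-C\varepsilon_j$. By Lemma 3(a) and (c), $|\Delta s_c|\le\varepsilon_j$, unless $c=c_{j+1}$ and $\tilde u>u_{j+1}/2$. In that exceptional case, Lemma 3(a) and (b) give $|d_c(\tilde u)|\lesssim v_{j+1}\ll\tau d_c(u)$. So $\tau\Delta d_c<0$, while $\tau\Delta s_c\le\varepsilon_j$, and the claim follows.

Next, let $c=c_j$ and $\tau=\sigma_j^c$. Lemma 3(c) and (d) give $\tau\Delta d_c\ge0$ and $\tau\Delta s_c\ge-\varepsilon_j$. If $[u,\tilde u]$ meets $[u_j/2,2u_j]$, then $\tau\Delta d_c\gtrsim v_j\lambda$ by (d). Otherwise, $|\Delta s_c|\le\varepsilon_j$ by (c). In both cases,
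$$\Delta d_{c_j}\Delta s_{c_j}\ge C^{-1}v_j\lambda|\Delta s_{c_j}|-C\varepsilon_j.\tag{B.6}$$

For the clock, $\delta/u_{j+1}\lesssim\Delta p\lesssim\lambda$ and $|\Delta\kappa|\le2|\Delta s_{c_j}|/u_j$. Therefore
$$\Delta G_0\,\Delta p=\kappa(\tilde u)(\Delta p)^2+p(u)\,\Delta\kappa\,\Delta p\ge\frac{\delta^2}{Cu_{j+1}^3}-\frac{C\lambda|\Delta s_{c_j}|}{u_j}.$$
The negative term is absorbed by (B.6), because $1/u_j\ll v_j$. By (B.3), the remainder sum in (B.5) is $O(\delta^2u_{j-1}^{-3.14})$. Since $u_{j+1}^3\le u_{j-1}^{3.04}$ and $\varepsilon_j$ is smaller than every negative power of $u_{j-1}$, we conclude that
$$H\gtrsim\delta^2u_{j-1}^{-3.04}.$$

On the other hand, (B.2) gives
$$|\Delta G_0|\lesssim|\Delta\kappa|+\Delta p/u_j\lesssim\delta u_{j-1}^{-1.785}.$$
Together with (B.3), this yields $\|\Delta G\|^2\lesssim\delta^2u_{j-1}^{-3.14}\ll H$.

*The equilibrium:* In $\langle G(u),w(u)\rangle$, the terms $\pm2d_cw_c^\mp w_c^\pm$ cancel. Thus, for $u$ in epoch $j$,
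$$\langle G(u),w(u)\rangle=\kappa p^2+O(u_{j-1}^{-1.57})\gtrsim u_{j+1}^{-1}\gg\|G(u)\|^2 .$$
Fix $L$ large. Then the finitely many pairs $(w(u),G(u))$, together with $(0,0)$, satisfy the $\beta$-cocoercivity inequalities strictly. These inequalities remain valid when $(0,0)$ is replaced by $(w^\star,0)$, where $w^\star=(\epsilon,\dots,\epsilon)$ and $\epsilon>0$ is small.

*The game:* The map $w\mapsto w-2\beta G$ is nonexpansive on this finite set. By Kirszbraun's theorem, it has a nonexpansive extension to $\mathbb R^N$. Equivalently, the data extend to a $\beta$-cocoercive map $\mathcal G:\mathbb R^N\to\mathbb R^N$.

For $x\in\mathbb R^{2N}$, let $w=(x_{1,1},\dots,x_{N,1})$ and define
$$J_i(x)=\int_0^{w_i}\mathcal G_i(\omega,w_{-i})\,\mathrm d\omega .$$
Then $\nabla_{x_i}J_i(x)=(\mathcal G_i(w),0)$, so $F$ is $\beta$-cocoercive. Each $J_i$ is convex in $x_i$, since $\mathcal G$ is monotone. The point $x^\star\in\operatorname{rint}\mathcal X$ with weights $w^\star$ satisfies $F(x^\star)=0$, so it is an NE.

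Let $x^0$ have weights $w(\max\mathcal U)$. As $\epsilon\to0$,
$$D_0\to-\sum_i\ln(1-x^0_{i,1})=(q+1)\ln2,$$
so $D_0\le N$ for small $\epsilon$. By (B.4), iteration (4) with unit step sizes produces the weights $w(\max\mathcal U-k)$ for all $k\le K:=|\mathcal U|-1$. Note that $K\ge u_\ell\to\infty$.

At iteration $K$, we have $u=\min\mathcal U\le u_1$, so $\kappa\ge1/u_1$. Considering the clock agent alone,
$$\|F(x^K)-F(x^\star)\|\ge\kappa p,\qquad\operatorname{gap}(x^K)\ge\kappa p^2 .$$
Both quantities are therefore $\gtrsim1/u_1=u_\ell^{-\exp(-\eta(\ell-1))}$. Since $\eta(\ell-1)=(2^q-2)/200>2^{q-8}$, they exceed $u_\ell^{-a_q}\ge K^{-a_q}$ for large $L$. □

## References

[1] W. Ananduta, S. Grammatico, A distributed Bregman forward-backward algorithm for a class of Nash equilibrium problems, Eur. J. Control 68 (2022) 100686.

[2] A. Auslender, M. Teboulle, Interior projection-like methods for monotone variational inequalities, Math. Program. 104 (2005) 39–68.

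[3] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos, The rate of convergence of Bregman proximal methods: local geometry versus regularity versus sharpness, SIAM J. Optim. 34 (2024).

[4] H.H. Bauschke, J.M. Borwein, Legendre functions and the method of random Bregman projections, J. Convex Anal. 4 (1997) 27–67.

[5] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[6] M.N. Bùi, P.L. Combettes, Bregman forward-backward operator splitting, Set-Valued Var. Anal. 29 (2021) 583–603.

[7] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng, Fast last-iterate convergence of learning in games requires forgetful algorithms, arXiv:2406.10631, 2024.

[8] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115–163.

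[9] S. Chandak, R. Tamizholi, N. Bambos, Last-iterate guarantees for learning in co-coercive games, arXiv:2604.19065, 2026.

[10] P. Erdős, G. Szekeres, A combinatorial problem in geometry, Compos. Math. 2 (1935) 463–470.

[11] L. Goddyn, P. Gvozdjak, Binary Gray codes with long bit runs, Electron. J. Combin. 10 (2003) R27.

[12] V. Klee, G.J. Minty, How good is the simplex algorithm?, in: Inequalities III, Academic Press, 1972, pp. 159–175.

[13] T. Lin, Z. Zhou, P. Mertikopoulos, M.I. Jordan, Finite-time last-iterate convergence for multi-agent learning in games, in: Proc. ICML, 2020, pp. 6161–6171.

[14] F. Orabona, Last-iterate convergence of optimistic multiplicative weight update, arXiv:2606.11773, 2026.

[15] E.K. Ryu, A.B. Taylor, C. Bergeling, P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, SIAM J. Optim. 30 (2020) 2251–2271.

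[16] O. Shamir, T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, in: Proc. ICML, 2013.

[17] M.V. Solodov, B.F. Svaiter, An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions, Math. Oper. Res. 25 (2000) 214–230.

[18] Dimension-dependent best-iterate convergence of optimistic multiplicative weights, arXiv:2612.26146, 2026.
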